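# Sharp aggregation thresholds and efficient inference for seasonal long-memory time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Tsai (2012) derived the limiting model for temporal aggregates of a seasonal long-memory process. They proved that its Whittle estimator is asymptotically normal when the data are Gaussian and follow the limiting model exactly. We study $N$ actual aggregates of size $m$ from a possibly non-stationary linear process with finite fourth moments and an unknown short-memory spectrum of Hölder smoothness $\beta$. Let $r$ and $d$, $|d|<1/2$, be the integer and fractional orders of regular differencing. We assume identifiability, stationarity and invertibility after differencing, and $\beta\ne2r+2d+1$.

We expand the spectral density of the aggregates with uniform relative error $O(m^{-\beta})$. If $\beta>2$ and the leading coefficient is non-zero, the normal limit of Chan and Tsai persists as $m\to\infty$ if and only if $N=o(m^{4d+2})$ for $r=0$, or $N=o(m^4)$ for $r\ge1$. For $d\neq0$, a corrected estimator that does not use $\beta$ is $\sqrt N$-consistent whenever $N=O(m^{2\beta})$. With Gaussian innovations, no estimator is locally uniformly $\sqrt N$-consistent outside this range. The corrected estimator is also locally asymptotically minimax in the Gaussian case when $N=o(m^{2\beta})$, away from a discrete set of critical growth rates.

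**Keywords:** asymptotic efficiency; Hurwitz zeta function; seasonal long memory; spectral density; temporal aggregation; Whittle likelihood.

## 1. Introduction

Many series are recorded as totals over intervals that are long compared with their short-range dynamics, but shorter than their seasonal periods. Half-hourly counts of internet requests are an example. Such totals retain the regular and seasonal memory of the underlying process and lose most of its short memory. It is therefore attractive to fit the model obtained by letting the aggregation size $m$ tend to infinity.

For ARFIMA processes, this limit was studied by Tsai and Chan [17] and Man and Tiao [11]. Taqqu and Teverovsky [16] examined empirically the related practice of fitting fractional Gaussian noise to block sums. Chan and Tsai [2] treated seasonal (SARFIMA) processes whose periods are multiples of $m$. Their Theorem 1 gives the limiting spectral density, without a rate. Their Theorem 2 gives consistency and asymptotic normality of the Whittle estimator for Gaussian data generated by the limit itself. The effect of a finite $m$ is examined there by simulation.

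Some effects of a finite $m$ are known. For non-seasonal processes with $0<d<1/2$, Gorst-Rasmussen, Veitch and Gefferth [9] found the first correction to the correlation structure, which has order $m^{-2d-1}$. Giraitis, Robinson and Surgailis [8] analysed the bias of estimators based on variances of aggregates. Del Barrio Castro and Rachinger [6] described how aggregation moves seasonal poles. To our knowledge, it has not been determined how large $m$ must be for the theorem of [2] to apply, or what can be achieved when $m$ is smaller.

This paper answers both questions, under the conditions stated in Sections 2 and 4.

1. We replace the limit of the spectral density by an expansion to the order allowed by the smoothness $\beta$ of the short-memory spectrum (Theorem 1).
2. We extend the limit theorem of [2] to non-Gaussian aggregates with $m\to\infty$ at any speed. We find the bias and the exact condition under which it is negligible (Theorem 2).
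3. We construct a corrected estimator. For $d\ne0$ it is $\sqrt N$-consistent whenever $N=O(m^{2\beta})$ (Theorem 3). For a SARFIMA process, this only asks that $m\ge N^\epsilon$ for some $\epsilon>0$.
4. For Gaussian innovations, we show that this range cannot be enlarged. For $d\ne0$ and non-critical growth rates, the asymptotic covariance cannot be reduced either (Theorem 4).

Removing bias by adding nuisance terms to a Whittle likelihood is an idea from local Whittle estimation; see Andrews and Sun [1] and Hurvich, Moulines and Soulier [10]. Our contribution is to identify the terms that aggregation produces and to determine exactly which of them must be estimated.

Section 2 describes the model, and Section 3 gives the expansion. The estimators are studied in Section 4 and compared with arbitrary estimators in Section 5. Section 6 applies the results to non-seasonal series, for which we obtain the minimax rate for every $m$. Section 7 concludes. The proofs are in the Appendix.

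## 2. Seasonal fractionally integrated models with smooth short memory

Fix an integer $c\ge0$ and integers $1\le z_1<\dots<z_c$. The seasonal periods are $mz_1,\dots,mz_c$. Let $R=(r,R_1,\dots,R_c)$ have non-negative integer entries, and let $B$ be the backshift operator. We assume that $W_t=(1-B)^r\prod_j(1-B^{mz_j})^{R_j}Y_t$ is the linear process

$$
W_t=\sigma_\varepsilon(1-B)^{-d}\prod_{j=1}^c\Big\{(1-B^{mz_j})^{-D_j}\frac{\Theta_j(B^{mz_j})}{\Phi_j(B^{mz_j})}\Big\}\Psi(B)\varepsilon_t. \tag{1}
$$

The $\varepsilon_t$ are i.i.d. with a fixed law that has mean 0, variance 1 and a finite fourth moment. The polynomials $\Phi_j,\Theta_j$ have given degrees and constant term 1. The vector $\xi$ collects their other coefficients, $d$ and the $D_j$. As in [2], $D_1$ is fixed at zero if $z_1=1$.

The real filter $\Psi$ is unknown. Put $g(\lambda)=|\Psi(e^{i\lambda})|^2$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\|g\|_\beta$ be $\max_{i\le k}\|g^{(i)}\|_\infty$ plus the Hölder constant of order $\beta-k$ of $g^{(k)}$. We assume that, for some $L>1$,

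$$
g\in\mathcal G=\{g\ge0:\ g\text{ is even and }2\pi\text{-periodic},\ g(0)=1,\ \|g\|_\beta\le L\}.
$$

In the SARFIMA model, $\Psi$ is an ARMA filter and $\beta$ may be taken arbitrarily large.

Let $\mathcal P$ consist of $0$ and all $\nu\in(-\pi,\pi]$ with $z_j\nu\in2\pi\mathbb Z$ for some $j$. The memory of the aggregates at $\nu\in\mathcal P$ is

$$
\delta_\nu=d\,1\{\nu=0\}+\sum_{j:\,z_j\nu\in2\pi\mathbb Z}D_j .
$$

We work near a reference point $(\xi_0,R_0)$ and assume the following throughout.

**(C1)** $R$ ranges over a finite set. The vector $\xi$ ranges over a compact set $\Xi$ on which $|d|<1/2$ and the $\Phi_j,\Theta_j$ have no zeros in the closed unit disc.

**(C2)** The point $\xi_0$ is interior to $\Xi$. At $\xi_0$, $|\delta_\nu|<1/2$ for all $\nu\in\mathcal P$, and $\sum_jD_j<1/2$.

**(C3)** $\beta\ne2r_0+2d_0+1$.

The inequality $\sum D_j<1/2$ makes the spectrum of (1) integrable at $2\pi/m$. Given it, the inequalities imposed in [2] imply $|d|<1/2$ and $0\le\delta_\nu<1/2$. Condition (C2) also admits negative memory.

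## 3. Aggregates and the expansion of their spectral density

Let $X_T=\sum_{t=m(T-1)+1}^{mT}Y_t$, $\nabla_R=(1-B)^r\prod_j(1-B^{z_j})^{R_j}$ and $U_T=\nabla_RX_T$. Then $U_T=(1+B+\dots+B^{m-1})^{r+1}W_{mT}$. Put

$$
a=2r+2d+2,\qquad F(\lambda)=|2\sin(\lambda/2)|^{-a}g(\lambda).
$$

By the aliasing formula, as in [2, Theorem 1(a)], $U$ has spectral density

$$
f_m=\sigma^2SH_m,\qquad H_m(\omega)=m^{-a}\sum_{k=0}^{m-1}F\Big(\frac{\omega+2\pi k}{m}\Big), \tag{2}
$$

where $\sigma^2=\sigma_\varepsilon^2m^{a-1}/(2\pi)$ and

$$
S(\omega)=|2\sin(\omega/2)|^{2r+2}\prod_{j=1}^c|2\sin(z_j\omega/2)|^{-2D_j}\Big|\frac{\Theta_j(e^{iz_j\omega})}{\Phi_j(e^{iz_j\omega})}\Big|^2 .
$$

Write $\theta=(\xi,\log\sigma^2)$. Up to a reparametrization of the scale, the limiting model of [2] is

$$
f(\omega;\theta,R)=\sigma^2S(\omega)Z_a(\omega),\qquad Z_a(\omega)=\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-a}. \tag{3}
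$$

The Hurwitz zeta function extends $Z_\alpha$ to every real $\alpha\ne1$. It is the $2\pi$-periodic function given by

$$
Z_\alpha(\omega)=(2\pi)^{-\alpha}\{\zeta(\alpha,\omega/2\pi)+\zeta(\alpha,1-\omega/2\pi)\},\qquad0<\omega<2\pi .
$$

By the symmetry of the Bernoulli polynomials, $Z_\alpha\equiv0$ for $\alpha=0,-2,-4,\dots$. Define the exponents

$$
e_0=a-1=2r+2d+1,\qquad e_j=2j\quad(j\ge1),
$$

and the functions

$$
\psi_0=\frac1{Z_a},\qquad \psi_j=\frac{Z_{a-2j}}{Z_a}\quad(1\le j\le r),\qquad \psi_j=\frac{Z_{a-2j}}{d\,Z_a}\quad(j>r).
$$

The last expression is extended to $d=0$ by continuity. Each $\psi_j$ is bounded.

For $0\le2j<\beta$, let $G_j$ be the Taylor coefficient of $\lambda^{2j}$ in $G(\lambda)=g(\lambda)\{\lambda/(2\sin(\lambda/2))\}^a$. Set

$$
F_\circ=F-\sum_{0\le2j<\beta}G_jZ_{a-2j}.
$$

For the indices with $e_j<\beta$, put

$$
\gamma_0=\frac1{2\pi}\int_{-\pi}^{\pi}F_\circ,\qquad\gamma_j=G_j\quad(1\le j\le r),\qquad\gamma_j=d\,G_j\quad(j>r).
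$$

**Theorem 1.** *Fix $r$ and $\beta$, and let $d$ range over a compact subset of $(-1/2,1/2)$ on which $e_0\ne\beta$. There is a constant $C$ such that, for every $m\ge1$ and every even $2\pi$-periodic $g$ with $\|g\|_\beta<\infty$, we have $|\gamma_j|\le C\|g\|_\beta$ and*

$$
\sup_{0<|\omega|\le\pi}\Big|\frac{H_m(\omega)}{Z_a(\omega)}-g(0)-\sum_{j:\,e_j<\beta}\gamma_jm^{-e_j}\psi_j(\omega)\Big|\le C\|g\|_\beta\,m^{-\beta}. \tag{4}
$$

**Remark 1.** Since $H_m/Z_a=f_m/f$, the theorem controls the relative error of the limiting model uniformly, including near its poles.

**Remark 2.** Let $*$ denote the index of the smallest exponent. If $r=0$, then $*=0$ and $e_*=2d+1$. If $r\ge1$, then $*=1$, $e_*=2$ and, for $g\in\mathcal G$ with $\beta>2$, $\gamma_*=g''(0)/2+a/24$. For $r=0$, the leading term is the spectral counterpart of the correction in [9]. The expansion is of the generalized Euler–Maclaurin type introduced by Navot [13].

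## 4. Spectral maximum likelihood estimators and their large sample properties

We observe $X_1,\dots,X_N$, together with enough initial values to form $\nabla_RX_T$, $1\le T\le N$, for each candidate $R$. Let $\omega_k=2\pi k/N$ and

$$
J_k(R)=(2\pi N)^{-1/2}\sum_{T=1}^N(\nabla_RX_T)e^{-iT\omega_k},\qquad I_k(R)=|J_k(R)|^2 .
$$

Let $\mathcal K=\{k:\omega_k\in(0,\pi)\setminus\mathcal P\}$. Frequencies in $\mathcal P$ are omitted because the likelihood is undefined there.

For a finite set $\mathcal A\subset\{0,1,2,\dots\}$, define

$$
f_{\mathcal A}(\omega;\theta,\tau,R)=f(\omega;\theta,R)\Big\{1+\sum_{j\in\mathcal A}\tau_j\psi_j(\omega;r,d)\Big\},
$$

$$
\mathcal L_N(\theta,\tau,R)=\frac1N\sum_{k\in\mathcal K}\Big\{\log f_{\mathcal A}(\omega_k;\theta,\tau,R)+\frac{I_k(R)}{f_{\mathcal A}(\omega_k;\theta,\tau,R)}\Big\}. \tag{5}
$$

We minimize over $\xi\in\Xi$, $\sigma^2>0$ and $|\tau_j|\le1/\log m$. For large $m$, the last constraint keeps $f_{\mathcal A}$ positive. The minimizer $(\hat\theta,\hat R)$ for $\mathcal A=\emptyset$ is the estimator of [2], with $Z_a$ evaluated without truncation.

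Write $\langle u,v\rangle=(4\pi)^{-1}\int_{-\pi}^\pi uv$. Let $s=\partial_\theta\log f$ at $(\xi_0,R_0)$, and let $\Gamma=\langle s,s'\rangle$. We add the usual identifiability condition.

**(C4)** $\Gamma$ is non-singular. If $(\xi,R)\ne(\xi_0,R_0)$, then $f(\omega;\theta,R)/|\nabla_R(e^{i\omega})|^2$ is not proportional to the same function at $(\xi_0,R_0)$.

In this section, $N\to\infty$ and $m=m_N$. The true orders are $R_0$. The true $\theta_N=(\xi_N,\log\sigma_N^2)$ and $g_N\in\mathcal G$ are arbitrary, subject to $\xi_N\to\xi_0$. The results are therefore locally uniform in $\xi$ and uniform over $\mathcal G$. The numbers $e_j,\gamma_j$ are evaluated at the true values, and the functions inside $\langle\cdot,\cdot\rangle$ at $(\xi_0,R_0)$.

**Theorem 2.** *Assume (C1)–(C4), and let $m\to\infty$ at any rate.*

*(a) $P(\hat R=R_0)\to1$ and $\hat\theta-\theta_N=O_p(N^{-1/2}+m^{-\min(e_*,\beta)})$. If $N=o(m^{2\min(e_*,\beta)})$, then $\sqrt N(\hat\theta-\theta_N)\Rightarrow\mathcal N(0,\Gamma^{-1})$.*

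*(b) If $\beta>e_*$ at $\xi_0$, then*

$$
\hat\theta-\theta_N=N^{-1/2}V_N+\gamma_*m^{-e_*}\mu+o_p(N^{-1/2}+m^{-e_*}),
$$

*where $V_N\Rightarrow\mathcal N(0,\Gamma^{-1})$ and $\mu=\Gamma^{-1}\langle s,\psi_*\rangle$. The $\xi$-part of $\mu$ is never zero.*

*(c) In the setting of (b), let $\xi_N=\xi_0$ and $g$ be fixed, with $\gamma_*\ne0$. Then $\sqrt N(\hat\xi-\xi_0)$ has a centred normal limit if and only if $N=o(m^{2e_*})$. It is bounded in probability if and only if $N=O(m^{2e_*})$.*

**Remark 3.** The proof of (a) also covers "$m=\infty$", that is, Gaussian $U$ with spectral density (3). This is the setting of [2, Theorem 2]. For actual aggregates, the fourth cumulant of the innovations does not enter the limit, even for the scale parameter.

**Remark 4.** For $r=0$, the threshold is $N=o(m^{1.6})$ when $d=-0.1$ and $N=o(m^{2.8})$ when $d=0.2$. This agrees with Tables 1 and 2 of [2]. With $N=1024$, autoregressive coefficient $-0.9$ and $m=60,240,720$, the biases of $\hat d$ reported there are $-0.062,-0.025,-0.012$ for $d=-0.1$. For $d=0.2$ they are only $-0.011,-0.002,0.000$.

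We now define the corrected estimator. It fits those terms of (4) whose order is at least that of the sampling error. With $\hat e_0=2\hat r+2\hat d+1$ and $\hat e_j=2j$ for $j\ge1$, set

$$
\hat{\mathcal A}=\{j\ge0:\ m^{2\hat e_j}\le N\}.
$$

Let $\tilde\theta$ be the $\theta$-part of the minimizer of (5) with $\mathcal A=\hat{\mathcal A}$ and $R=\hat R$. It uses neither $\beta$ nor a model for $g$.

Let $s_{\mathcal A}$ be the residual of $s$ after orthogonal projection on the span of $\{\psi_j:j\in\mathcal A\}$, and put $\Gamma_{\mathcal A}=\langle s_{\mathcal A},s_{\mathcal A}'\rangle$. Call the sequence $m_N$ *non-critical* if each $Nm^{-2e_j}$ tends to $0$ or to $\infty$. Its *active set* is then $\{j:Nm^{-2e_j}\to\infty\}$.

**Theorem 3.** *Assume (C1)–(C4). Suppose that $d_0\ne0$, or that the model has no seasonal ARMA coefficients. Then every $\Gamma_{\mathcal A}$ is non-singular, and the following hold.*

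*(a) If $N=O(m^{2\beta})$, then $\sqrt N(\tilde\theta-\theta_N)=O_p(1)$.*

*(b) If $N=o(m^{2\beta})$ and $m_N$ is non-critical with active set $\mathcal A$, then*

$$
\sqrt N(\tilde\theta-\theta_N)\Rightarrow\mathcal N(0,\Gamma_{\mathcal A}^{-1}).
$$

**Remark 5.** Consider a SARFIMA process with $r=0$, $d=0.2$ and $m\asymp N^\kappa$. The active set is empty for $\kappa>1/2.8$. It is $\{0\}$ for $1/4<\kappa<1/2.8$, it is $\{0,1\}$ for $1/8<\kappa<1/4$, and so on. The asymptotic covariance is thus a step function of $\kappa$. On the first step it equals the covariance in [2].

## 5. Comparison with arbitrary estimators

In this section the innovations are Gaussian, $R_0$ is known, and the data are $U_1,\dots,U_N$. Fix $\theta_0=(\xi_0,\log\sigma_0^2)$ and $g_0\in\mathcal G$ with $\min g_0>0$ and $\|g_0\|_\beta<L$. For $K,\eta>0$, let

$$
\mathcal U_N(K,\eta)=\{(\theta,g):\ |\theta-\theta_0|\le K/\sqrt N,\ g\in\mathcal G,\ \|g-g_0\|_\beta\le\eta\}.
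$$

A *loss* is a non-negative, symmetric, quasi-convex, lower semicontinuous function.

**Theorem 4.** *Assume (C1)–(C4). Let $\eta>0$, and let $\check\theta$ be any sequence of estimators.*

*(a) Suppose that $d_0\ne0$, $N=o(m^{2\beta})$, and $m_N$ is non-critical at $\xi_0$ with active set $\mathcal A$. For every loss $l$,*

$$
\lim_{K\to\infty}\liminf_{N\to\infty}\sup_{\mathcal U_N(K,\eta)}E\,l\big(\sqrt N(\check\theta-\theta)\big)\ge\int l\,d\mathcal N(0,\Gamma_{\mathcal A}^{-1}).
$$

*Equality holds for $\check\theta=\tilde\theta$ when $l$ is bounded and continuous.*

*(b) Suppose that $Nm^{-2\beta}\to\infty$, where $m$ may be bounded. For every coordinate $i$ and every $K>0$,*

$$
\liminf_{N\to\infty}\sup_{\mathcal U_N(3K,\eta)}P\big(\sqrt N|\check\theta_i-\theta_i|>K\big)\ge\tfrac12 .
$$

Under the assumptions of Theorem 3, the condition $N=O(m^{2\beta})$ is therefore necessary and sufficient for locally uniform $\sqrt N$-consistency in the Gaussian model.

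**Remark 6.** A non-empty active set contains $*$. By the Sherman–Morrison formula,

$$
\Gamma_{\mathcal A}^{-1}\ge\Gamma_{\{*\}}^{-1}=\Gamma^{-1}+\frac{\mu\mu'}{\langle\psi_*,\psi_*\rangle-\mu'\Gamma\mu}.
$$

The $\xi$-part of $\mu$ is non-zero. So, in the setting of (a) with $Nm^{-2e_*}\to\infty$, no estimator of $\xi$ attains the covariance of [2] locally uniformly.

**Remark 7.** The proof of (a) only multiplies $g_0$ by positive trigonometric polynomials of a fixed degree. If $g_0$ is an ARMA spectrum, the bound thus holds already within a SARFIMA family with a fixed, larger moving-average order.

## 6. Application to non-seasonal series

When $c=0$, condition (C4) holds automatically and the data can be aggregated further without leaving the model. Let $k=\lceil(Nm^{-2\beta})^{1/(2\beta+1)}\rceil$. Sum the $X_T$ over blocks of length $k$, and let $\tilde d_k$ be the corrected estimator of $d$ computed from these sums. The choice of $k$ uses $\beta$.

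**Corollary 1.** *Assume $c=0$ and (C1)–(C3). Let $m_N\ge1$ be arbitrary, and put*

$$
\epsilon_N=N^{-1/2}+(Nm)^{-\beta/(2\beta+1)} .
$$

*Then $\tilde d_k-d_N=O_p(\epsilon_N)$ whenever $d_N\to d_0$ and $g_N\in\mathcal G$. For Gaussian innovations, there is $\kappa>0$ such that every estimator $\check d$ based on $U_1,\dots,U_N$ satisfies*

$$
\liminf_{N\to\infty}\ \sup_{|d-d_0|\le\epsilon_N,\ g\in\mathcal G,\ \sigma>0}P(|\check d-d|\ge\kappa\epsilon_N)>0 .
$$

The second term of $\epsilon_N$ is the familiar semiparametric rate for the $Nm$ unaggregated observations [1, 7]. Aggregation therefore costs nothing in rate until $m^{2\beta}$ exceeds $N$.

## 7. Concluding remarks

The limiting model of [2] gives centred $\sqrt N$-inference only when $N$ is small compared with $m^{4d+2}$ or $m^4$, unless the leading coefficient happens to vanish. Finitely many explicit correction terms extend $\sqrt N$-estimation to the largest possible range.

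We have not determined the efficiency bound at the critical rates $N\asymp m^{2e_j}$ or at $d_0=0$. The boundary case excluded by (C3) is not treated, and neither is the exact rate for seasonal models when $Nm^{-2\beta}\to\infty$.

## Appendix: Proofs

Throughout, $C$ is a constant that may change from line to line. The operator and Frobenius (Hilbert–Schmidt) norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. The distance on the circle from $\omega$ to $\mathcal P$ is $\rho(\omega)$. We fix a smooth even function $0\le\chi\le1$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$.

The points of $\mathcal P$ are rational multiples of $2\pi$. Hence $\rho_k:=\rho(\omega_k)\ge1/(CN)$ whenever $\omega_k\notin\mathcal P$, and $\sum_k(N\rho_k)^{-1}=O(\log N)$. For the same reason, Riemann sums over $\mathcal K$ converge for functions that are continuous off $\mathcal P$ and bounded by $C\rho^{-1/2}$.

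For $|\lambda|<2\pi$,

$$
Z_\alpha(\lambda)=|\lambda|^{-\alpha}+A_\alpha(\lambda), \tag{6}
$$

where $A_\alpha(\lambda)$ is even in $\lambda$ and jointly analytic for $\alpha\ne1$. Thus

$$
\psi_0=\frac{|\omega|^a}{1+|\omega|^aA_a},\qquad\frac{Z_{a-2j}}{Z_a}=\frac{\omega^{2j}+|\omega|^aA_{a-2j}}{1+|\omega|^aA_a}.
$$

For $j>r$, the second ratio vanishes at $d=0$, so $\psi_j$ is the average of its $d$-derivative between $0$ and $d$. It follows that $\psi_j(0+)=0$ for all $j$. It also follows that $\psi_j$, its $d$-derivatives and $\omega\,\partial_\omega\psi_j$ are bounded on $0<|\omega|\le\pi$, locally uniformly in $|d|<1/2$.

### A.1. Proof of Theorem 1

**Lemma 1.** *Let $k=\lceil\beta\rceil-1$. Suppose that $u\in C^k(\mathbb R)$ is supported in an interval of length $w\ge1/m$, and that $u^{(k)}$ has Hölder constant $H$ of order $\beta-k$. With $x_n=(\omega+2\pi n)/m$,*

$$
\Big|\sum_{n\in\mathbb Z}u(x_n)-\frac m{2\pi}\int u\Big|\le CHw\,m^{1-\beta}.
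$$

*Proof.* Take a Schwartz function $Q$ whose Fourier transform equals 1 near 0 and vanishes outside $(-1,1)$. Put $Q_m=mQ(m\,\cdot)$. Poisson summation gives $\sum_nQ_m(x_n-x)=m/2\pi$ for every $x$. Hence $\sum_n(u*Q_m)(x_n)=(m/2\pi)\int u$.

The function $Q$ has integral 1, and its other moments vanish. Therefore

$$
\sum_n(u*Q_m-u)(x_n)=\int Q_m(y)\sum_n\Big\{u(x_n-y)-\sum_{i\le k}\frac{u^{(i)}(x_n)(-y)^i}{i!}\Big\}dy .
$$

For each $y$, at most $Cmw$ terms of the sum over $n$ are non-zero. Each is at most $H|y|^\beta$ in modulus, and the bound follows. ∎

Assume $\|g\|_\beta\le1$, and write $\mathcal S_mu(\omega)=\sum_{k=0}^{m-1}u((\omega+2\pi k)/m)$. We use the classical distribution relation (see Milnor [12])

$$
\mathcal S_mZ_\alpha=m^\alpha Z_\alpha .
$$

It is immediate from the series when $\alpha>1$, and extends by analytic continuation. It gives

$$
H_m=\sum_{0\le2j<\beta}G_jm^{-2j}Z_{a-2j}+m^{-a}\mathcal S_mF_\circ .
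$$

Since $Z_a(\omega)\ge|\omega|^{-a}$, it suffices to prove that

$$
\big|\mathcal S_mF_\circ(\omega)-m\gamma_01\{e_0<\beta\}\big|\le Cm^{a-\beta}|\omega|^{-a},\qquad0<|\omega|\le\pi . \tag{7}
$$

Put $u(\lambda)=|\lambda|^{-a}\{G(\lambda)-\sum_{2j<\beta}G_j\lambda^{2j}\}$. Then $|u(\lambda)|\le C|\lambda|^{\beta-a}$. By (6), $F_\circ=\chi u+F_1$ on $[-\pi,\pi]$, where $F_1$ is periodic and $\|F_1\|_\beta\le C$. In particular, $\gamma_0$ is well defined and bounded when $e_0<\beta$.

Let $w_i=2^{-i}$, and choose $n$ with $1/m\le w_n<2/m$. Decompose

$$
\chi u=\chi(\cdot/w_n)u+\sum_{0\le i<n}u_i,\qquad u_i=\{\chi(\cdot/w_i)-\chi(\cdot/w_{i+1})\}u .
$$

By Taylor's theorem, the functions $x\mapsto w_i^{a-\beta}u_i(w_ix)$ are bounded in $\|\cdot\|_\beta$. So the Hölder constant of $u_i^{(k)}$ is at most $Cw_i^{-a}$.

Apply Lemma 1 to each $u_i$, and to $F_1$ after a partition of unity. Since $a>1$, the total error is at most

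$$
Cm^{1-\beta}\Big(1+\sum_{i<n}w_i^{1-a}\Big)\le Cm^{a-\beta}.
$$

The main terms add up to $(m/2\pi)\int_{-\pi}^\pi\{F_\circ-\chi(\cdot/w_n)u\}$. If $\beta>a-1$, this equals $m\gamma_0+O(m^{a-\beta})$. If $\beta<a-1$, it is $O(m^{a-\beta})$.

Finally, the only node that can lie in the support of $\chi(\cdot/w_n)u$ is $\omega/m$. Its contribution is at most $C|\omega/m|^{\beta-a}$. This proves (7). ∎

### A.2. The periodogram

Call an even function $f$ *regular* if

$$
f(\omega)\asymp\prod_{\nu\in\mathcal P}|e^{i\omega}-e^{i\nu}|^{-2\delta_\nu}\ \text{ with }\max_\nu|\delta_\nu|<\tfrac12,\qquad|(\log f)'|\le C/\rho .
$$

For a sequence of functions, these bounds must hold uniformly. Put

$$
\varphi_k(\lambda)=(2\pi N)^{-1/2}\sum_{T=1}^Ne^{iT(\lambda-\omega_k)},\qquad\tilde\varphi_k=\varphi_k\sqrt{f/f(\omega_k)} .
$$

The $\varphi_k$ are orthonormal in $L^2(-\pi,\pi)$. The next lemma uses the Fejér kernel argument of Robinson [15].

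**Lemma 2.** *If $f$ is regular and $\omega_k\notin\mathcal P$, then*

$$
\|\tilde\varphi_k-\varphi_k\|_2^2\le\frac C{N\rho_k},\qquad\big|\|\tilde\varphi_k\|_2^2-1\big|\le\frac{C\log(2+N\rho_k)}{N\rho_k}.
$$

*Proof.* Write $x=\rho_k$, and let $y$ be the distance from $\lambda$ to $\omega_k$. Then $|\varphi_k(\lambda)|^2\le C\min\{N,1/(Ny^2)\}$. For $y\le x/2$, we have $|f(\lambda)/f(\omega_k)-1|\le Cy/x$. Integration over this region gives contributions of the two stated orders.

It remains to show that

$$
\int_{y>x/2}y^{-2}\{1+f(\lambda)/f(\omega_k)\}\,d\lambda\le C/x .
$$

Let $\nu\in\mathcal P$ be nearest to $\omega_k$, so that $f(\omega_k)\asymp x^{-2\delta_\nu}$. On the region of integration, $x+|\lambda-\nu|\le5y$. A small fixed neighbourhood of $\nu$ therefore contributes at most

$$
C\int_{\mathbb R}(x+|t|)^{-2}\{1+(|t|/x)^{-2\delta_\nu}\}\,dt\le C/x .
$$

Elsewhere $y$ is bounded below, and the contribution is at most $C(1+x^{2\delta_\nu})\le C/x$. ∎

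The estimators are scale equivariant, so in Sections A.2–A.5 we take $\sigma_N=1$. Write $f_N=f(\cdot;\theta_N,R_0)$, which is regular for large $N$ by (C2). Write also $J_k=J_k(R_0)$ and $I_k=I_k(R_0)$. Let $\tilde M$ be the covariance matrix of the $J_k/\sqrt{f_N(\omega_k)}$ for $\omega_k\in(-\pi,\pi)\setminus\mathcal P$. Define

$$
\Delta_N(u)=N^{-1/2}\sum_{k\in\mathcal K}u(\omega_k)\frac{I_k-EI_k}{f_N(\omega_k)} .
$$

We use the following case of de Jong [5, Theorem 5.2]. If $A_N$ is real and symmetric with zero diagonal, and $\|A_N\|_{op}/\|A_N\|_F\to0$, then $\varepsilon'A_N\varepsilon/(\sqrt2\|A_N\|_F)\Rightarrow\mathcal N(0,1)$. Truncation extends this to infinite matrices.

**Lemma 3.** *Let $m\to\infty$. Then $EI_k\le Cf_N(\omega_k)$ for $k\in\mathcal K$, and $\|\tilde M\|_{op}=O(\log N)$. Suppose that $u_N$ is even, continuous off $\mathcal P$ and bounded by $C(1+|\log\rho|)^2$, and that $u_N\to u$ locally uniformly off $\mathcal P$. Then*

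$$
\Delta_N(u_N)=\Delta_N(u)+o_p(1)\Rightarrow\mathcal N(0,\langle u,u\rangle),\qquad\frac1N\sum_{k\in\mathcal K}\frac{u_N(\omega_k)I_k}{f_N(\omega_k)}\to_p\langle u,1\rangle .
$$

*Proof.* **Step 1: covariances.** Let $M$ be the Gram matrix of the $\tilde\varphi_k$ formed with $f_N$. Lemma 2 gives $\sum_k\|\tilde\varphi_k-\varphi_k\|_2^2=O(\log N)$. Since the $\varphi_k$ are orthonormal, $\|M-I\|_F=O(\log N)$.

By Theorem 1, $\eta_N:=\sup|f_m/f_N-1|\to0$. In the order of Hermitian matrices,

$$
(1-\eta_N)M\le\tilde M\le(1+\eta_N)M .
$$

Hence $\|\tilde M-M\|_F\le\eta_N\|M\|_F$. This yields $\|\tilde M-I\|_F=o(\sqrt N)$ and $\|\tilde M\|_{op}=O(\log N)$. By Lemma 2, the ratios $EI_k/f_N(\omega_k)$ are bounded, and they tend to 1 locally uniformly off $\mathcal P$.

**Step 2: variances.** Write $U_T=\sum_tb_{mT-t}\varepsilon_t$. Then $J_k/\sqrt{f_N(\omega_k)}=\sum_tV_{kt}\varepsilon_t$, where $VV^*=\tilde M$. Put $\Lambda=\operatorname{diag}\{u(\omega_k)/2\}$ and $A=V^*\Lambda V$. The matrix $A$ is real, because rows $k$ and $-k$ of $V$ are conjugate. We have $\sqrt N\Delta_N(u)=\varepsilon'A\varepsilon-\operatorname{tr}A$, and

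$$
\|A\|_F^2=\operatorname{tr}(\Lambda\tilde M\Lambda\tilde M)\le4\big\||\Lambda|^{1/2}M|\Lambda|^{1/2}\big\|_F^2\le C\big(\|\Lambda\|_F^2+\|\Lambda\|_{op}^2\log^2N\big).
$$

The variance of $\varepsilon'A\varepsilon$ is at most $C\|A\|_F^2$. So, for any even $u$ bounded by $C(1+|\log\rho|)^2$,

$$
\operatorname{Var}\Delta_N(u)\le CN^{-1}\sum_{k\in\mathcal K}u(\omega_k)^2+o(1).
$$

Applied to $u_N-u$, this gives $\Delta_N(u_N)=\Delta_N(u)+o_p(1)$. Together with Step 1, it gives the last assertion of the lemma.

It also reduces the central limit theorem to the case of a continuous $u\not\equiv0$ that vanishes near $\mathcal P$. For such $u$, Step 1 gives

$$
2\|A\|_F^2/N\to\langle u,u\rangle,\qquad\|A\|_{op}=O(\log N).
$$

For Gaussian data, including the case $m=\infty$, diagonalizing $A$ finishes the proof. In general, de Jong's theorem finishes it once we show that $\sum_tA_{tt}^2=o(N)$.

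**Step 3: the diagonal.** Let $p_t=(\sum_{T\in\mathbb Z}b_{mT-t}^2)^{1/2}$. Parseval's identity gives $|A_{tt}|\le Cp_t^2$. Also $\sum_t|A_{tt}|\le C\operatorname{tr}\tilde M=O(N)$. It therefore suffices to show that $\max_tp_t\to0$.

The sequence $p_t$ has period $m$, and $\sum_{t=1}^mp_t^2=\operatorname{Var}U_1\le C$. By the triangle inequality, $|p_{t+1}-p_t|^2\le\sum_n(b_n-b_{n-1})^2$.

This last sum is the integral of (2) with $g(\lambda)$ replaced by $4\sin^2(\lambda/2)g(\lambda)$. For a small fixed $\kappa>0$, the new function is at most $C|\lambda|^\kappa$ on $[-\pi,\pi]$. Hence

$$
|p_{t+1}-p_t|^2\le Cm^{-\kappa}\int SZ_{a-\kappa}\le Cm^{-\kappa}\int SZ_a\to0 .
$$

Suppose that $\max_tp_t\ge\epsilon>0$ along a subsequence. Then the number of residues $t$ with $p_t\ge\epsilon/2$ tends to infinity. This contradicts $\sum_{t=1}^mp_t^2\le C$. ∎

### A.3. Consistency

**Lemma 4.** *Let $m\to\infty$. Then $P(\hat R=R_0)\to1$. For each fixed $\mathcal A$, the minimizer $(\hat\theta_{\mathcal A},\hat\tau)$ of $\mathcal L_N(\cdot,\cdot,R_0)$ satisfies $\hat\theta_{\mathcal A}-\theta_N\to_p0$.*

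*Proof.* Write $\operatorname{av}$ for the average over $\mathcal K$, $\operatorname{Av}$ for the average over $(0,\pi)$, and $f^*=SZ_a$. Eliminate $\sigma^2$ from (5). Because $\tau\to0$ uniformly, the problem is to minimize a function that differs by a uniform $o(1)$ from

$$
\bar{\mathcal L}_N(\xi,R)=\operatorname{av}\log f^*(\cdot;\xi,R)+\log\operatorname{av}\{I(R)/f^*(\cdot;\xi,R)\}.
$$

The first term converges uniformly to the continuous function $\operatorname{Av}\log f^*$. Let $f_0^*=f^*(\cdot;\xi_0,R_0)$. By Lemma 3, $\bar{\mathcal L}_N(\xi_N,R_0)\to_p\operatorname{Av}\log f_0^*$.

Fix $(\xi_1,R)\ne(\xi_0,R_0)$, and put

$$
f_1^*=f^*(\cdot;\xi_1,R),\qquad q=|\nabla_R/\nabla_{R_0}|^2f_0^*/f_1^* .
$$

By (C4), $q$ is not constant. By Jensen's inequality and monotone convergence, there is a continuous function $0\le v\le1$, vanishing near $\mathcal P$, such that

$$
\log\operatorname{Av}(vq)>\operatorname{Av}\log q=\operatorname{Av}\log f_0^*-\operatorname{Av}\log f_1^* . \tag{8}
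$$

The equality holds because $\int\log|\nabla_R(e^{i\omega})|\,d\omega=0$. We claim that

$$
\operatorname{av}\{vI(R)/f_1^*\}\ge\operatorname{Av}(vq)-o_p(1). \tag{9}
$$

Take discrete Fourier transforms in the identity $\nabla_{R_0}(\nabla_RX)=\nabla_RU$. Since $e^{iN\omega_k}=1$,

$$
\nabla_{R_0}(e^{-i\omega_k})J_k(R)=\nabla_R(e^{-i\omega_k})J_k+P(e^{-i\omega_k}).
$$

Here $P$ is a polynomial of bounded degree whose random coefficients do not depend on $k$.

Let $y$ be the vector with entries $(v/f_1^*)^{1/2}(\omega_k)J_k(R)$. Let $y^0$ be the same vector with $J_k(R)$ replaced by $(\nabla_R/\nabla_{R_0})(e^{-i\omega_k})J_k$. Then $y-y^0$ lies in a non-random subspace of bounded dimension. If $\Pi$ is the projection on this subspace, then

$$
\|y\|^2\ge\|y^0\|^2-\|\Pi y^0\|^2,\qquad E\|\Pi y^0\|^2\le C\|\tilde M\|_{op}=O(\log N).
$$

Lemma 3, applied to $\|y^0\|^2$, proves (9).

As $\xi\to\xi_1$, the ratio $f^*(\cdot;\xi,R)/f_1^*$ tends to 1 uniformly on the support of $v$. By (8) and (9), there are thus a neighbourhood of $\xi_1$ and an $\epsilon>0$ such that, with probability tending to one,

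$$
\bar{\mathcal L}_N(\xi,R)>\bar{\mathcal L}_N(\xi_N,R_0)+\epsilon\quad\text{throughout this neighbourhood.}
$$

A finite covering gives consistency for $R$ and $\xi$.

Finally, $\hat\sigma^2=(1+o(1))\operatorname{av}\{I/f^*(\cdot;\hat\xi,R_0)\}$. Near $\xi_0$, the $\xi$-gradient of this average is bounded by $C\operatorname{av}(\rho^{-1/2}I/f_N)=O_p(1)$. Lemma 3 then gives $\hat\sigma^2\to_p1$. ∎

### A.4. Expansion of the estimators

Put $\tau_j^\circ=\gamma_jm^{-e_j}$ if $e_j<\beta$, and $\tau_j^\circ=0$ otherwise.

**Lemma 5.** *Let $m\to\infty$. Fix $\mathcal A$ such that the entries of $\bar s=(s,(\psi_j)_{j\in\mathcal A})$ are linearly independent. Assume that $\mathcal A=\emptyset$ or $\log m=O(\log N)$. With $t_N=\sum_{j\notin\mathcal A}|\tau_j^\circ|$,*

$$
\hat\theta_{\mathcal A}-\theta_N=\Gamma_{\mathcal A}^{-1}\Big\{\frac{\Delta_N(s_{\mathcal A})}{\sqrt N}+\sum_{j\notin\mathcal A}\tau_j^\circ\langle s_{\mathcal A},\psi_j\rangle\Big\}+o_p(N^{-1/2}+t_N)+O_p(m^{-\beta}). \tag{10}
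$$

*Proof.* Let $x_N=(\theta_N,(\tau_j^\circ)_{j\in\mathcal A})$, which is feasible for large $N$. Let $f^\circ$ and $\bar s_N$ be $f_{\mathcal A}$ and the gradient of $\log f_{\mathcal A}$ at $x_N$. Then $f^\circ/f_N\to1$ uniformly, $|\bar s_N|\le C(1+|\log\rho|)$, and $\bar s_N\to\bar s$ locally uniformly off $\mathcal P$.

The function $f^\sharp=f_N(1+\sum_j\tau_j^\circ\psi_j)$, with the sum over all $j$, is regular. Theorem 1 gives $f_m=f^\sharp(1+O(m^{-\beta}))$. Since $EI_k=\int|\varphi_k|^2f_m$, Lemma 2 applied to $f^\sharp$ gives, uniformly in $k$,

$$
\frac{EI_k}{f^\circ(\omega_k)}-1=\sum_{j\notin\mathcal A}\tau_j^\circ\psi_j(\omega_k)+o(t_N)+O\Big(m^{-\beta}+\frac{\log N}{N\rho_k}\Big).
$$

The negative gradient of $\mathcal L_N$ at $x_N$ is $N^{-1}\sum_k\bar s_N(\omega_k)\{I_k/f^\circ(\omega_k)-1\}$. The last error term above contributes $O(N^{-1}\log^3N)$ to it. By Lemma 3, the negative gradient therefore equals

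$$
N^{-1/2}\Delta_N(\bar s)+\sum_{j\notin\mathcal A}\tau_j^\circ\langle\bar s,\psi_j\rangle+o_p(N^{-1/2}+t_N)+O(m^{-\beta}). \tag{11}
$$

Lemma 3 also shows that the Hessian at $x_N$ converges in probability to $\langle\bar s,\bar s'\rangle$, which is positive definite.

On a small fixed ball around $x_N$, the derivatives of $\log f_{\mathcal A}$ are $O(1+|\log\rho|)$, and $f_N/f_{\mathcal A}\le C\rho^{-1/4}$. On that ball, the third derivatives of $\mathcal L_N$ are thus bounded by

$$
CN^{-1}\sum_k\rho_k^{-1/2}\{1+I_k/f_N(\omega_k)\}=O_p(1).
$$

By Lemma 4, the Hessian is $\langle\bar s,\bar s'\rangle+o_p(1)$ uniformly on the segment from $x_N$ to the minimizer $\hat x$.

Since $\mathcal L_N(\hat x)\le\mathcal L_N(x_N)$, Taylor's formula bounds $|\hat x-x_N|$ by a constant times the norm of (11), with probability tending to one. If $\mathcal A\ne\emptyset$, both this bound and $\tau^\circ$ are $o_p(1/\log m)$. In either case, $\hat x$ is an interior point with probability tending to one, and the gradient vanishes there.

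Hence $\hat x-x_N$ equals $\{\langle\bar s,\bar s'\rangle^{-1}+o_p(1)\}$ times (11). The $\theta$-part of $\langle\bar s,\bar s'\rangle^{-1}\bar s$ is $\Gamma_{\mathcal A}^{-1}s_{\mathcal A}$, which gives (10). ∎

### A.5. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Part (a) and the expansion in (b) follow from Lemmas 3–5 with $\mathcal A=\emptyset$. Part (c) follows from (b) by passing to subsequences along which $\sqrt Nm^{-e_*}$ converges in $[0,\infty]$. It remains to show that the $\xi$-part of $\mu$ is non-zero.

For $\alpha>1$, the function $Z_\alpha(\omega)$ is a constant multiple of $\int_0^\infty t^{\alpha/2-1}\vartheta(t,\omega)\,dt$, where $\vartheta(t,\omega)=\sum_ke^{-t(\omega+2\pi k)^2}$. Take $0<\omega<\omega'\le\pi$. Poisson summation and the Jacobi triple product give

$$
\frac{\vartheta(t,\omega')}{\vartheta(t,\omega)}=\prod_{n\ge1}\frac{1+c_n\cos\omega'}{1+c_n\cos\omega},\qquad c_n=\frac{2q^{2n-1}}{1+q^{4n-2}},\quad q=e^{-1/(4t)} .
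$$

This ratio is less than 1 and strictly decreasing in $t$.

The quotient $Z_\alpha(\omega')/Z_\alpha(\omega)$ is the mean of this ratio under the density proportional to $t^{\alpha/2-1}\vartheta(t,\omega)$. So the quotient is less than 1. Its $\alpha$-derivative is half the covariance of the ratio with $\log t$, and is therefore negative.

Three facts on $(0,\pi)$ follow. The score of $d$, which is $2\partial_a\log Z_a$, is strictly decreasing. The function $\psi_0$ is strictly increasing. If $r\ge1$, so that $a-2>1$, the function $\psi_1$ is strictly increasing too. Thus $\psi_*$ and the score of $d$ have negative covariance under the uniform law on $(0,\pi)$.

The score of $\log\sigma^2$ is 1. If the $\xi$-part of $\mu$ were zero, the projection $\mu's$ of $\psi_*$ on the span of $s$ would be constant. That covariance would then vanish, a contradiction. ∎

*Proof of Theorem 3.* **Linear independence.** Suppose that $h's=\sum_{j\in\mathcal A}t_j\psi_j$. The right side is bounded. The score of $D_j$ is $-2\log|2\sin(z_j\omega/2)|$. Examining the frequencies $2\pi/z_c,2\pi/z_{c-1},\dots$ in turn shows that the $D_j$-entries of $h$ vanish. Examining frequency 0 then shows that the $d$-entry vanishes. Hence $p=h's$ is periodic and real analytic.

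Suppose that $d_0\ne0$, so that $a$ is not an integer. Multiply the identity by $Z_a$ and use (6). We find that

$$
|\omega|^{-a}\Big\{p(\omega)-\sum_{j\ge1}t_j'\omega^{2j}\Big\}
$$

is analytic at 0, where $t_j'$ is $t_j$ or $t_j/d_0$. The expression in braces must then vanish identically. So $p$ is a periodic polynomial with $p(0)=0$, and $p=0$.

Suppose instead that there are no seasonal ARMA coefficients. Then $p$ is constant, and $\psi_j(0+)=0$ again gives $p=0$.

In both cases, $h=0$ by (C4). For $j\ge1$, the singular part of $\psi_jZ_a$ at 0 is a non-zero multiple of $|\omega|^{2j-a}$, or of $\omega^{2(j-r-1)}\log|\omega|$ when $d_0=0$ and $j>r$. These singularities are linearly independent. So $t_j=0$ for $j\ge1$, and then $t_0=0$. Thus $\Gamma_{\mathcal A}$ is non-singular.

**Selection of terms.** We may argue along subsequences, so assume that each $Nm^{-2e_j}$ converges in $[0,\infty]$. Since $N=O(m^{2\beta})$, we have $m\to\infty$, and eventually $\hat{\mathcal A}\subset\{0,\dots,\lfloor\beta/2\rfloor\}$. Let $\underline e>0$ be a lower bound for all exponents over the parameter space. Passing to a further subsequence leaves two cases.

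If $m>N^{1/\underline e}$, then $\hat{\mathcal A}=\emptyset$ and every $Nm^{-2e_j}$ tends to 0.

If $m\le N^{1/\underline e}$, then $\log m=O(\log N)$. Theorem 2(a) gives $(\hat e_0-e_0)\log m\to_p0$.

In both cases, with probability tending to one, $\hat{\mathcal A}$ contains every $j$ with $Nm^{-2e_j}\to\infty$ and no $j$ with $Nm^{-2e_j}\to0$. Lemma 5 applies to each of the finitely many such sets, with $t_N=O(N^{-1/2})$. This proves (a).

In (b), the only such set is the active set, and $t_N+m^{-\beta}=o(N^{-1/2})$. The result follows from (10) and Lemma 3. ∎

### A.6. Proofs of Theorem 4 and Corollary 1

Let $\Sigma(f)$ be the $N\times N$ covariance matrix with spectral density $f$. For spectra that are singular only at the origin, local asymptotic normality is treated by Cohen et al. [4] and Chong and Mies [3]. We need several singular frequencies, and give a direct argument.

**Lemma 6.** *Let $f$ be regular. Let $f^0,f^1$ be spectral densities depending on $N$, with $1/C\le f^0/f\le C$. Suppose that $w_N=\log(f^1/f^0)$ satisfies $|w_N|\le\eta_N(1+|\log\rho|)$, where $\eta_N\log^2N\to0$. Put*

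$$
\Omega=\Sigma(f^0)^{-1/2}\Sigma(f^1)\Sigma(f^0)^{-1/2}-I .
$$

*(i) $\|\Omega\|_{op}\to0$. Both $\|\Omega\|_F$ and the total variation distance between the two centred Gaussian laws are at most $C\sqrt N\|w_N\|_2+o(1)$.*

*(ii) Suppose also that $f^0/f\to1$ uniformly. Consider two choices of $f^1$, with matrices $\Omega,\bar\Omega$, such that $\sqrt Nw_N\to w$ and $\sqrt N\bar w_N\to\bar w$ in $L^2$. Then $\operatorname{tr}(\Omega\bar\Omega)\to2\langle w,\bar w\rangle$.*

*Proof.* Let $\mathcal T$ be the span of $e^{iT\lambda}$, $1\le T\le N$. Let $P_0$ and $P$ be the orthogonal projections of $L^2$ on $\mathcal T$ and on $\sqrt f\,\mathcal T$. They have equal rank, and $\tilde\varphi_k\in\sqrt f\,\mathcal T$. By Lemma 2,

$$
\|P-P_0\|_F^2=2\|(I-P)P_0\|_F^2\le2\sum_{\omega_k\notin\mathcal P}\|\tilde\varphi_k-\varphi_k\|_2^2+O(1)=O(\log N). \tag{12}
$$

Put $v=(f^1-f^0)/f$. The matrix $\Omega_0=\Sigma(f)^{-1/2}\Sigma(fv)\Sigma(f)^{-1/2}$ represents $PvP$ in an orthonormal basis that does not depend on $v$. We have $\Omega=O\Omega_0O'$, where $O=\Sigma(f^0)^{-1/2}\Sigma(f)^{1/2}$. The singular values of $O$ are bounded, and in case (ii) they tend to 1 uniformly. It therefore suffices to study $PvP$.

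Write $v=v_1+v_2$, where $v_1=v\,1\{\rho\ge N^{-q}\}$. For $p\in\mathcal T$,

$$
\|p\|_\infty^2\le CN^2\Big(\int|p|\Big)^2\le CN^2\int|p|^2f,
$$

because $1/f$ is integrable. For large $N$, we have $f^0+f^1\le C\rho^{-\kappa}$ with some $\kappa<1$. So, for a sufficiently large fixed $q$,

$$
\|Pv_2P\|_{op}\le CN^2\int_{\rho<N^{-q}}(f^0+f^1)=O(N^{-1}).
$$

In particular, $\|Pv_2P\|_F\to0$.

On $\{\rho\ge N^{-q}\}$, we have $v_1=(f^0/f)w_N(1+o(1))$ uniformly, and $\|v_1\|_\infty=O(\eta_N\log N)$. This proves $\|\Omega\|_{op}\to0$. With (12), it also gives $\|Pv_1P-P_0v_1P_0\|_F\to0$. In terms of Fourier coefficients,

$$
\|P_0v_1P_0\|_F^2=\sum_{|n|<N}(N-|n|)|\hat v_1(n)|^2 .
$$

Parseval's identity now gives the Frobenius bound in (i). Its polarized form gives (ii).

The Kullback–Leibler divergence is $\frac12\{\operatorname{tr}\Omega-\log\det(I+\Omega)\}$, which is at most $\|\Omega\|_F^2$ for large $N$. Pinsker's inequality completes the proof of (i). ∎

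We next record how $f_m$ depends on $\theta$. Index the sum in (2) by the points $x_k=\omega+2\pi k\in(-\pi m,\pi m]$. Then

$$
H_m=\sum_ky_k^{-a}g(x_k/m),\qquad y_k=|2m\sin(x_k/2m)|\in[\,2|x_k|/\pi,\ |x_k|\,].
$$

Suppose that $g\in\mathcal G$ is bounded below by a fixed positive constant. Then, uniformly in $m$ and in $\theta$ near $\theta_0$,

$$
H_m\asymp Z_a,\qquad|\partial_\theta\log f_m|\le C(1+|\log\rho|). \tag{13}
$$

If $m\to\infty$ and $\theta\to\theta_0$, dominated convergence in the sum gives $\partial_\theta\log f_m\to s$ pointwise off $\mathcal P$, uniformly over such $g$.

*Proof of Theorem 4(a).* Every $j\in\mathcal A$ has $e_j<\beta$, since $m^{2e_j}=o(N)=o(m^{2\beta})$.

Consider the linear functionals $p\mapsto\gamma_j(g_0p)$, for $e_j<\beta$, on smooth even periodic functions $p$ with $p(0)=0$. They are linearly independent. Indeed, a non-zero $p\ge0$ that vanishes near 0 gives $\gamma_j=0$ for $j\ge1$, and $\gamma_0>0$ if $e_0<\beta$. A function equal to $\lambda^{2j}$ near 0 gives $\gamma_i=0$ for $1\le i<j$, and $\gamma_j\ne0$ because $d_0\ne0$.

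The functionals are continuous in $\|\cdot\|_\beta$, so they remain independent on trigonometric polynomials. Hence, for $j\in\mathcal A$, there are even trigonometric polynomials $p_j$ with $p_j(0)=0$ and $\gamma_i(g_0p_j)=1\{i=j\}$ whenever $e_i<\beta$.

For fixed vectors $h$ and $t$, consider the parameters

$$
\theta_0+h/\sqrt N,\qquad g_t=g_0\Big(1+N^{-1/2}\sum_{j\in\mathcal A}t_jm^{e_j}p_j\Big),
$$

with the $e_j$ evaluated at $\xi_0$. Since $m^{e_j}/\sqrt N\to0$, they eventually lie in $\mathcal U_N(K,\eta)$ for any $K\ge|h|$. Apply Theorem 1 to $g_0$ and to each $g_0p_j$. Uniformly in $\omega$,

$$
\frac{f_m(\cdot;\theta_0,g_t)}{f_m(\cdot;\theta_0,g_0)}=1+N^{-1/2}\Big\{\sum_{j\in\mathcal A}t_j\psi_j+o(1)\Big\}.
$$

Combine this with (13) and the convergence of $\partial_\theta\log f_m$. We see that Lemma 6(ii) applies to $f^0=f_m(\cdot;\theta_0,g_0)$ and $f^1=f_m(\cdot;\theta_0+h/\sqrt N,g_t)$, with $w=h's+\sum_jt_j\psi_j$.

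Under $f^0$, let $\mathbf z$ be the standardized data vector. Since $\|\Omega\|_{op}\to0$ and $\|\Omega\|_F$ is bounded, the log-likelihood ratio is

$$
-\tfrac12\log\det(I+\Omega)+\tfrac12\mathbf z'\{I-(I+\Omega)^{-1}\}\mathbf z=\tfrac12(\mathbf z'\Omega\mathbf z-\operatorname{tr}\Omega)-\tfrac14\operatorname{tr}\Omega^2+o_p(1).
$$

For finitely many $(h,t)$, the centred quadratic forms are jointly asymptotically normal, because their operator norms tend to zero. By Lemma 6(ii), their limiting covariances are $\langle w,\bar w\rangle$. The log-likelihood ratios therefore converge jointly to those of a Gaussian shift experiment with information matrix $\mathcal I=\langle\bar s,\bar s'\rangle$.

We now use the Hájek–Le Cam minimax theorem [18, Theorem 3.11.5]. Under this convergence, it bounds the supremum, over finite sets of local parameters, of the limit inferior of the maximal risk for estimating $h$. The lower bound is the integral of $l$ under the centred normal law whose covariance is the $h$-block of $\mathcal I^{-1}$. This block is $\Gamma_{\mathcal A}^{-1}$, which proves the inequality.

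Changing $\theta_0$ by $O(N^{-1/2})$ preserves non-criticality and the active set. This is seen from the two cases $m\le N^{1/\underline e}$ and $m>N^{1/\underline e}$ above. So Theorem 3(b) holds along every sequence in $\mathcal U_N(K,\eta)$, which gives the equality. ∎

*Proof of Theorem 4(b).* Passing to a subsequence, assume that $m$ is constant or tends to infinity. Let $h$ be $3K$ times the $i$th unit vector, and put $\theta_1=\theta_0+h/\sqrt N$. By (13) and dominated convergence,

$$
\sqrt N\log\{f_m(\cdot;\theta_1,g_0)/f_m(\cdot;\theta_0,g_0)\}
$$

converges in $L^2$ to an even function $w$.

Given $\epsilon>0$, choose an even trigonometric polynomial $p$ with $p(0)=0$ and $\|w+p\|_2<\epsilon$. Set

$$
g_1(\lambda)=g_0(\lambda)\{1+N^{-1/2}p(m\lambda)\}.
$$

Then $\|g_1-g_0\|_\beta=O(m^\beta/\sqrt N)\to0$. By (2), we have exactly

$$
f_m(\omega;\theta_1,g_1)=f_m(\omega;\theta_1,g_0)\{1+N^{-1/2}p(\omega)\}.
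$$

By Lemma 6(i), the laws under $(\theta_0,g_0)$ and $(\theta_1,g_1)$ are within $C\epsilon+o(1)$ in total variation, where $C$ does not depend on $p$.

The event $\{\sqrt N|\check\theta_i-\theta_i|\le K\}$ for $\theta=\theta_0$ is disjoint from the same event for $\theta=\theta_1$. So one of the two error probabilities is at least $(1-C\epsilon-o(1))/2$. Let $\epsilon\to0$. ∎

*Proof of Corollary 1.* The block sums are aggregates of size $m'=mk$, and their number is $N'\asymp N/k\asymp\epsilon_N^{-2}$. By the choice of $k$, we have $N'\le(m')^{2\beta}$. Theorem 3(a) gives the upper bound.

For the lower bound, we use two pairs of hypotheses, with a small constant $\kappa_1>0$.

The first pair has $g\equiv1$, a common $\sigma^2$, and memory parameters $d_0$ and $d_0+\kappa_1N^{-1/2}$. By (13) and Lemma 6(i), the total variation distance is at most $C\kappa_1+o(1)$.

The second pair is a smooth version of the construction in [7]. The data are a function of $n=(N+r_0)m$ consecutive values of $W$. Put $b=n^{-1/(2\beta+1)}$, $t=\kappa_1b^\beta$ and $u(\lambda)=\log\{|2\sin(\lambda/2)|/b\}$. Compare the following spectral densities of $W$:

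$$
f^0=|2\sin(\lambda/2)|^{-2d_0},\qquad f^1=f^0\exp\{-2t\chi(\lambda/b)u(\lambda)\}.
$$

We have $f^1=b^{2t}|2\sin(\lambda/2)|^{-2(d_0+t)}g_1$, where $\log g_1=2t\{1-\chi(\lambda/b)\}u(\lambda)$. This logarithm vanishes near 0. For $j\ge1$, its $j$th derivative is $O(t(b+|\lambda|)^{-j})$. Hence $\|\log g_1\|_\beta\le C\kappa_1$, and $g_1\in\mathcal G$ for small $\kappa_1$.

Moreover, $|\log(f^1/f^0)|\le Ct(1+|\log|\lambda||)$, and

$$
n\|\log(f^1/f^0)\|_2^2\le Cnt^2b=C\kappa_1^2 .
$$

Lemma 6(i), with $n$ in place of $N$, again bounds the total variation distance by $C\kappa_1+o(1)$.

For each $N$, take the pair with the larger separation in $d$. This separation is at least $\kappa_1\epsilon_N/2$. For small $\kappa_1$, the two-point argument in the proof of Theorem 4(b) gives the claim with $\kappa=\kappa_1/4$. ∎
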